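# A short convergence proof for the inertial projected forward-backward-forward algorithm with summable inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the convergence theorem of Cholamjiak, Cholamjiak and Kankam for their inertial projected forward-backward-forward algorithm in Hilbert spaces. As in their theorem, the objective is the sum of a convex function with $L$-Lipschitz gradient and a proper lower semicontinuous convex function. The closed convex constraint set contains an unconstrained minimizer, the inertial parameters are nonnegative and summable, and the second step size stays in a compact subinterval of $(0,1/L)$. The proof consists of one inequality for function values, one induction, and Opial's argument. It gives both assertions of the theorem, and it allows the first step size to vary arbitrarily in $(0,2/L]$.

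**Keywords:** Forward-backward-forward algorithm, inertial technique, weak convergence, constrained minimization problem.

**2020 MSC:** 65K05, 90C25, 90C30.

## 1. Introduction and preliminaries

Models in image recovery and data classification often combine a smooth loss, a regularizer, and a constraint on the solution. They lead to the problem

$$\min_{x\in\Omega}F(x),\qquad F=f+g. \tag{1.1}$$

Here $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, the function $f:H\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient ($L>0$), and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

We recall some textbook facts [3]. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. A proper lower semicontinuous convex function $h$ is weakly lower semicontinuous. Its proximal mapping is nonexpansive and is characterized by

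$$v=\operatorname{prox}_h(u)\iff h(v)-h(s)\leqslant\langle u-v,\,v-s\rangle\quad\text{for all }s\in H. \tag{1.2}$$

The projection $P_\Omega$ is the proximal mapping of the indicator function of $\Omega$. Every minimizer $x_*$ of $F$ on $H$ satisfies $x_*=\operatorname{prox}_{\eta g}(x_*-\eta\nabla f(x_*))$ for all $\eta>0$.

We also need that $I-\eta\nabla f$ is nonexpansive for $0<\eta\leqslant 2/L$. This is the Baillon–Haddad theorem [1], which is used in [5] as well. We include its usual proof (see [13, Theorem 2.1.5]). Given $a,b\in H$, put $\delta=\nabla f(a)-\nabla f(b)$ and $s=a-\delta/L$. Convexity and integration of $\nabla f$ along $[a,s]$ give

$$f(b)+\langle\nabla f(b),s-b\rangle\leqslant f(s)\leqslant f(a)+\langle\nabla f(a),s-a\rangle+\tfrac L2\|s-a\|^2,$$

so $\frac1{2L}\|\delta\|^2\leqslant f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. Exchanging $a$ and $b$ and adding, we get $\|\delta\|^2\leqslant L\langle\delta,a-b\rangle$. Hence $\|a-b-\eta\delta\|^2\leqslant\|a-b\|^2-\eta(\frac2L-\eta)\|\delta\|^2$, as required. In particular, for every minimizer $x_*$ of $F$ on $H$,

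$$\|\operatorname{prox}_{\eta g}(y-\eta\nabla f(y))-x_*\|\leqslant\|y-x_*\|\qquad(y\in H,\ 0<\eta\leqslant 2/L). \tag{1.3}$$

In 1976, Korpelevich [11] introduced the extragradient method. Its standard analysis adds the variational inequalities of two consecutive projections (see also Nemirovski [12]), and we borrow this device. In 2000, Tseng [15] introduced the forward-backward-forward algorithm, which for (1.1) reads

$$w^n=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n)),\qquad x^{n+1}=P_\Omega\big(w^n+\alpha_n(\nabla f(x^n)-\nabla f(w^n))\big). \tag{1.4}$$

In 2018, Briceño-Arias and Davis [4] extended (1.4) to three operators. As they do, we obtain feasibility of weak cluster points from the weak closedness of $\Omega$. Function value estimates for forward-backward-forward schemes appear in Banert and Boţ [2, Section 4.3].

Concerning inertia, in 2017 Dong et al. [9] treated inertial terms as perturbations of extragradient methods. In 2020, Hanjing and Suantai [10, Lemma 5] gave the product bound that occurs in Theorem 2.2 below. General theorems on inertial iterations are due to Combettes and Glaudin [7, Theorem 3.1] and to Cortild and Peypouquet [8, Theorem 2.1]. Both require a hypothesis that identifies the weak cluster points.

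In 2025, Cholamjiak, Cholamjiak and Kankam [5] placed an inertial step and a forward-backward step before each iteration of (1.4). Assuming summable inertia, suitable step sizes and $\Omega\cap\operatorname{argmin}F\neq\emptyset$, they proved an explicit bound on the iterates and their weak convergence [5, Theorem 2.2]. Theirs is the only earlier proof of this theorem known to us.

The main points of the present proof are as follows.

- Tseng's step and the projection are estimated together. The resulting inequality contains exactly the two quantities that identify weak cluster points: $F(w^n)-\min_H F$ and $\|x^{n+1}-w^n\|$. No sequence of subgradients and no demiclosedness principle is needed.
- The first forward-backward step enters only through (1.3). Its residuals are never estimated, and the hypothesis $0<\liminf\eta_n\leqslant\limsup\eta_n<2/L$ imposed on its step sizes in [5] disappears.
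- The slack in the explicit bound is monotone. One induction therefore proves both that bound and the convergence of the distances to each solution. This is a form of the classical quasi-Fejér argument [6].

The paper is organized as follows. Section 2 contains the theorem, its proof, and a comparison with earlier arguments. Section 3 specializes it to the classification models of [5], and Section 4 concludes.

## 2. Main theorem

Let $H$, $\Omega$, $f$, $g$, $F$ and $L$ be as in (1.1). As in [5], we assume that

$$S:=\Omega\cap\operatorname{argmin}F\neq\emptyset,$$

where $\operatorname{argmin}F$ and $\min F$ are taken over $H$. The following is the algorithm of [5], with the value $\eta_n=2/L$ also admitted.

**Algorithm 2.1** (Inertial projected forward-backward-forward algorithm [5])**.**

**Initialization:** Choose $x^0,x^1\in H$ and, for $n\geqslant1$, parameters $\theta_n\geqslant0$, $\eta_n\in(0,2/L]$ and $\alpha_n\in(0,1/L)$.

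**Iterative step:** For $n=1,2,\dots$, compute the following.

**Step 1.** $y^n=x^n+\theta_n(x^n-x^{n-1})$.

**Step 2.** $z^n=\operatorname{prox}_{\eta_ng}(y^n-\eta_n\nabla f(y^n))$ and $w^n=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n))$.

**Step 3.** $x^{n+1}=P_\Omega(w^n+e^n)$, where $e^n=\alpha_n(\nabla f(z^n)-\nabla f(w^n))$.

**Theorem 2.2.** *Suppose that $0<\liminf_{n\to\infty}\alpha_n\leqslant\limsup_{n\to\infty}\alpha_n<1/L$ and $\sum_{n=1}^\infty\theta_n<+\infty$. Then the iterates of Algorithm 2.1 have the following properties.*

1. *For each $x_*\in S$ and $n\geqslant1$,*
$$\|x^{n+1}-x_*\|\leqslant K\prod_{j=1}^n(1+2\theta_j),\qquad K=\max\{\|x^0-x_*\|,\|x^1-x_*\|\}.$$
2. *The sequence $(x^n)$ converges weakly to a point of $S$.*

*Proof.* Fix $x_*\in S$.

*The inequality.* Apply (1.2) to $w^n$ with $s=x_*$, and add $\alpha_n$ times the convexity inequality $f(w^n)-f(x_*)\leqslant\langle\nabla f(w^n),w^n-x_*\rangle$. This gives the first line below. The second is (1.2) for the projection $x^{n+1}$:

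$$\begin{aligned}
\alpha_n(F(w^n)-\min F)&\leqslant\langle z^n-w^n-e^n,\;w^n-x_*\rangle,\\
0&\leqslant\langle w^n-x^{n+1}+e^n,\;x^{n+1}-x_*\rangle.
\end{aligned}$$

Adding them and using $2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2$ twice, we get

$$\begin{aligned}
2\alpha_n(F(w^n)-\min F)\leqslant{}&\|z^n-x_*\|^2-\|x^{n+1}-x_*\|^2\\
&-\|z^n-w^n\|^2-\|x^{n+1}-w^n\|^2+2\langle e^n,x^{n+1}-w^n\rangle.
\end{aligned}$$

Since $\|e^n\|\leqslant\alpha_nL\|z^n-w^n\|$, the last term is at most $\|z^n-w^n\|^2+\alpha_n^2L^2\|x^{n+1}-w^n\|^2$. Also $\|z^n-x_*\|\leqslant\|y^n-x_*\|$ by (1.3). Therefore

$$2\alpha_n(F(w^n)-\min F)+(1-\alpha_n^2L^2)\|x^{n+1}-w^n\|^2\leqslant\|y^n-x_*\|^2-\|x^{n+1}-x_*\|^2. \tag{2.1}$$

Both terms on the left are nonnegative.

*The induction.* Put $d_n=\|x^n-x_*\|$, $K_0=K_1=K$, and $K_{n+1}=(1+2\theta_n)K_n$ for $n\geqslant 1$. Then $d_0\leqslant K_0$ and $d_1\leqslant K_1$. If $d_{n-1}\leqslant K_{n-1}$ and $d_n\leqslant K_n$, then (2.1), Step 1 and $K_{n-1}\leqslant K_n$ give

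$$d_{n+1}\leqslant\|y^n-x_*\|\leqslant d_n+\theta_n(d_n+d_{n-1})\leqslant d_n+(K_{n+1}-K_n), \tag{2.2}$$

so $d_{n+1}\leqslant K_{n+1}$. This proves assertion 1, together with (2.2) for all $n\geqslant1$.

The sequence $(K_n)$ is nondecreasing, and by (2.2) so is $(K_n-d_n)_{n\geqslant1}$. Both are bounded above by $K\exp(2\sum_j\theta_j)$, so both converge. Hence $(d_n)$ converges, and by (2.2) $\|y^n-x_*\|$ has the same limit. Thus the right side of (2.1) tends to zero, and the assumption on $(\alpha_n)$ yields

$$F(w^n)\to\min F\qquad\text{and}\qquad\|x^{n+1}-w^n\|\to0. \tag{2.3}$$

*The limit.* Let $p$ be a weak sequential cluster point of the bounded sequence $(x^n)$, say $x^{n_i+1}\rightharpoonup p$. Then $p\in\Omega$, because $x^{n_i+1}\in\Omega$. By (2.3), $w^{n_i}\rightharpoonup p$ and $F(p)\leqslant\liminf_iF(w^{n_i})=\min F$. So $p\in S$.

We finish with Opial's argument [14]. Let $p,p'$ be two such cluster points. We have shown that $\|x^n-x_*\|$ converges for every $x_*\in S$, so

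$$2\langle x^n,p-p'\rangle=\|x^n-p'\|^2-\|x^n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Taking its limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Hence $x^n\rightharpoonup p\in S$. □

**Remark 2.3.** The hypotheses of [5, Theorem 2.2] imply those above, and the conclusions are identical. The two proofs compare as follows.

| | Proof in [5] | Present proof |
|---|---|---|
| Residual terms in the main inequality | Four | Two |
| Residuals shown to vanish, apart from the inertial error | Nine | The two in (2.3) |
| Explicit bound | Quoted from [10] | Proved by (2.2) |
| Existence of $\lim_n\lVert x^n-x_*\rVert$ | Stated without proof | Proved by (2.2) |
| Cluster points minimize $F$ | Vanishing subgradients and weak-strong closedness of the graph of $\partial F$ | Lower semicontinuity |
| Cluster points lie in $\Omega$ | Projection residual and demiclosedness | $x^{n+1}\in\Omega$ |
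| Asymptotic conditions on $\eta_n$ | Two | None |

One could instead start from the known Fejér estimate for (1.4) (see [15] or [4, Proposition 2.1]) and add lemmas on inertia. That estimate controls $\|z^n-w^n\|$. In Algorithm 2.1, however, $z^n$ is not the iterate. One would still have to connect $w^n$ with the iterates, construct vanishing subgradients, and pass to the limit in the graph of $\partial F$. Inequality (2.1) removes these three steps, because it retains $\|x^{n+1}-w^n\|$ and the function value in place of $\|z^n-w^n\|$.

**Remark 2.4.** Neither asymptotic condition on $(\alpha_n)$ can be omitted from Theorem 2.2 as stated here. Take $H=\Omega=\mathbb R$, $f(x)=x^2/2$, $g=0$, $L=1$, $\theta_n=0$, $\eta_n=2$ and $x^1\neq0$. Then

$$x^{n+1}=-\big(1-\alpha_n(1-\alpha_n)\big)x^n.$$

For $\alpha_n=2^{-n}$, and also for $\alpha_n=1-2^{-n}$, the signs alternate while $|x^n|$ tends to a positive limit.

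## 3. Application to data classification

In [5], the output weights $x\in\mathbb R^M$ of an extreme learning machine are trained with

$$f(x)=\|Ax-b\|_2^2,\qquad g(x)=\lambda R(x).$$

Here $A\neq0$ is the hidden layer output matrix, $b$ is the target vector, $\lambda>0$, and $R(x)$ is $\|x\|_1$ or $\|x\|_2^2$. Theorem 2.2 gives the following guarantee for these models, where $\|A\|$ is the spectral norm.

**Corollary 3.1.** *Let $\Omega=\mathbb R^M$, or let $\Omega=\{x:R(x)\leqslant\rho\}$ with $\rho\geqslant\|b\|_2^2/\lambda$. Suppose that $\sum_n\theta_n<+\infty$, that $0<\eta_n\leqslant1/\|A\|^2$, and that $(\alpha_n)$ lies in a compact subinterval of $(0,1/(2\|A\|^2))$. Then the iterates of Algorithm 2.1 converge in norm to a minimizer of $F$ that belongs to $\Omega$.*

*Proof.* We can take $L=2\|A\|^2$. The function $F$ is continuous and coercive, so it has a minimizer $p$. Since $\lambda R(p)\leqslant F(p)\leqslant F(0)=\|b\|_2^2$, we have $p\in\Omega$. Thus Theorem 2.2 applies, and weak convergence in $\mathbb R^M$ is norm convergence. □

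## 4. Conclusion

Both assertions of the convergence theorem of Cholamjiak, Cholamjiak and Kankam follow from the two estimates (2.1) and (2.2) and Opial's argument. The proof quotes no convergence lemma and does not use maximal monotonicity. Under the remaining hypotheses of their theorem, it also shows that the first step sizes may be chosen arbitrarily in $(0,2/L]$.
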